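\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sC}{\mathsf{C}}

\title{Unstitching the Stochastic Patching Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Patching Process (SPP) lays overlapping rectangular patches on a $D$-dimensional array. We ask whether the patches can be read back from the number of patches covering each entry. Let $L$ be the mean side-length and $\tau$ the budget, which is the mean number of layers. For every $D\ge2$ we prove that, on large arrays and as $L\to\infty$, there is a sharp threshold at $\tau=t_DL^{D-D/(2^D-1)}$. Below it almost all patches can be recovered, and above it the optimal error jumps to a positive constant. In the plane one can thus separate up to $t_2L^{4/3}$ layers, where $0.43<t_2<0.56$. The constant $t_D$ is determined by an exact formula for the conditional entropy of the patches. When no patch crosses the border of the array, a polynomial-time algorithm reaches the same threshold. Recovering every patch of such an array has the smaller threshold $\tau\asymp L^{D-1}$.
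\end{abstract}

\section{Introduction}

Random rectangles are a common building block of Bayesian nonparametric models for arrays~\cite{survey}. A cutting-based prior such as the Mondrian process~\cite{mondrian} puts each entry in exactly one block. The Stochastic Patching Process (SPP) of Fan et al.~\cite{spp} and its continuous successor~\cite{rbp} instead drop independent rectangles, which may overlap, and describe the data through their sum. The fitted rectangles are then interpreted one at a time, for example as communities.

Such an interpretation presumes that the sum determines the rectangles. On a line it does not, since two crossing intervals have the same sum as two nested ones. In higher dimensions rectangles are more rigid, and it is natural to ask how many layers can be piled up before they lose their identity. We study this question when all patches have the same weight, so that none can be recognized by its rate. The observer sees how many patches cover each entry and must list the patches. We call this \emph{unstitching}. To our knowledge it has not been studied for SPP or for other random models of boxes.

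Unstitching survives very heavy overlap. If the patches have mean side-length $L$, almost all of them can be recovered as long as the mean number of layers stays below
\[
t_D\,L^{D-D/(2^D-1)}.
\]
This has order $L^{4/3}$ for matrices and $L^{18/7}$ for three-way arrays. The threshold is sharp in the constant, and the optimal error is discontinuous there (Theorem~\ref{thm:threshold}).

The threshold follows from a formula for the conditional entropy of the patches (Theorem~\ref{thm:entropy}). Its proof has three steps: (1) the derivative of the entropy in the budget is an estimation risk; (2) the boxes compatible with the data locally form a Poisson tree; (3) message passing, started at one corner of the array, spreads as a wave whose risk integrates to a variational expression.

The proof also gives an algorithm. On a \emph{hemmed} array, where no patch crosses the border, the wave recovers almost all patches in polynomial time up to the threshold (Theorem~\ref{thm:hem}). Recovering all of them is possible only up to order $L^{D-1}$ layers (Theorem~\ref{thm:exact}).

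\section{Preliminaries}

\subsection{Patching Processes}

Fix $D\ge2$ and put $k=2^D$. A box $b=(z,l)$, with $z\in\mathbb Z^D$ and $l\in\{1,2,\dots\}^D$, is the set $z+\prod_d\{0,\dots,l_d-1\}$. For the budget $\tau$ and the parameter $\theta$ of~\cite{spp}, write $L=1/(1-\theta)$, $\rho=\tau L^{-D}$ and $|l|=\sum_dl_d$. In the \emph{stationary process}, the numbers $\Pi_b$ of patches equal to $b$ are independent Poisson variables with means
\begin{equation}\label{eq:mu}
\mu_b=\rho L^{-D}\theta^{|l|-D}.
\end{equation}
Each entry is covered by $\tau$ patches on average. We use the Mecke formula $\E[\Pi_bf(\Pi)]=\mu_b\E f(\Pi+\delta_b)$ and its iterates~\cite{last}.

Intersecting the patches with $X=\{1,\dots,N\}^D$ gives $\mathrm{SPP}(X,\tau)$, as one checks by summing geometric series. We keep the notation $\Pi_b,\mu_b$ for its counts and means. Eq.~\eqref{eq:mu} remains true for \emph{interior} boxes, which avoid the outermost layer of $X$, and is a lower bound for the others. Put $K=\rho N^D$. The expected number of patches is $K(1+O(L/N))$, of which $O(KL/N)$ are not interior.

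The \emph{hemmed array of width $M$} keeps only the stationary patches contained in $\{1,\dots,n\}^D$, where $n=\lfloor ML\rfloor$. For this array we put $K=\rho n^D$ and call all of its boxes interior.

\subsection{Planted Structures}

Writing a given matrix as a sum of few rectangles has been studied as an optimization problem~\cite{kalinowski,karloff}, and passing to the corners of the rectangles is a standard device there. The closest statistical problem is the recovery of a random hypergraph from its graph projection. Bresler, Guo, Polyanskiy and Yao~\cite{bgp,bgpy} find its critical exponent by comparing true and accidental cliques. The same comparison suggests our exponent, but it does not give the constant.

Locally, unstitching resembles planted matching in a hypergraph. Adomaityte et al.~\cite{atsz} derived cavity equations for that model and predicted a first-order transition. Villani and Yang~\cite{vy} proved nearly matching bounds on its threshold in the unweighted case, and conjectured that efficient algorithms fall short of it. In those models the false hyperedges are independent noise. Here there is no noise: the false boxes are determined by the true ones through the geometry of the lattice.

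\subsection{Spatial Coupling}

In coding theory, arranging a code along a line lets a decoding wave travel from the boundary and reach the optimal threshold~\cite{kru,wave}. We borrow the potential-and-shift argument for such waves from~\cite{yedla,kumar}, and the idea of integrating a risk between two known endpoints from the area theorem~\cite{mmru}. Giurgiu, Macris and Urbanke~\cite{gmu} combined coupling with interpolation between random ensembles to prove entropy formulas. We need no interpolation, because patches have a finite typical size and SPP is therefore already spatially coupled.

\section{The Unstitching Problem}

The observation is the coverage array $Y=\sum_b\Pi_b\mathbf 1_b$. The parameters $\tau$ and $\theta$ are known. The optimal error is
\[
\err=\inf_{\widehat\Pi}\frac1K\,\E\sum_b|\widehat\Pi_b(Y)-\Pi_b|,
\]
where the estimators take nonnegative integer values. It counts both missed and invented patches.

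The box $(z,l)$ has $k$ \emph{corners} $(z_d+v_dl_d)_d$, indexed by their \emph{types} $v\in\{0,1\}^D$. A corner of type $v$ has sign $\sigma(v)=(-1)^{|v|}$. Extend $Y$ by zero. The mixed difference
\[
\partial Y(z)=\sum_v\sigma(v)Y(z-v)
\]
is the signed number of patch corners at $z$, and it determines $Y$. A box is a \emph{candidate} if at each of its corners $\partial Y$ is nonzero and has the sign of that corner.

Corners of either sign have density $k\rho/2$. One therefore expects about $L^D\rho^{k-1}$ accidental candidates of size $O(L)$ at a given corner. This motivates the scaling
\begin{equation}\label{eq:scale}
\tau=t\,L^{D-D/(k-1)},\qquad
\lambda=(k/2)^kL^D\rho^{k-1}=(k/2)^kt^{k-1}.
\end{equation}
Except in Theorem~\ref{thm:exact}, limits are taken as $L\to\infty$ with $t>0$ fixed. For $\mathrm{SPP}(X,\tau)$ we assume $N/(L\log^2L)\to\infty$. For hemmed arrays $M$ is fixed. Logarithms are natural.

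We next define the threshold. Let $\cP$ be the set of laws on $[0,\infty)$ with mean at most $1$. We use the same letter for a law and for a variable with that law. Put
\begin{gather*}
\chi(w)=w\log(1+1/w),\qquad \psi(w)=\log(1+w)+\chi(w),\\
J(y)=y+(1-y)\log(1-y),\qquad y_S(a)=1-\E e^{-aS},\\
\cJ(S)=\int_0^\infty J(y_S(a))\,\frac{da}{a^2},
\end{gather*}
with $\chi(0)=0$. For $\bS=(S^+,S^-)\in\cP^2$ let $V=\lambda e^G\prod_{i=1}^{k/2}S_i^+S_i^-$. Here $G\sim\mathrm{Gamma}(D,1)$, $S_i^\pm\sim S^\pm$, and all factors are independent. Define
\begin{equation}\label{eq:beta}
B_\lambda(\bS)=\E\psi(V)-\frac k2\bigl(\cJ(S^+)+\cJ(S^-)\bigr),\qquad
\beta(\lambda)=\sup_{\bS\in\cP^2}B_\lambda(\bS).
\end{equation}
The function $\beta$ is nondecreasing, and the choice $S^\pm=0$ shows that $\beta\ge0$. Set
\[
\lambda_c=\sup\{\lambda:\beta(\lambda)=0\},\qquad
t_D=\bigl((2/k)^k\lambda_c\bigr)^{1/(k-1)}.
\]
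This constant can be bounded explicitly. The proofs of all propositions are in the Appendix.

\begin{proposition}\label{prop:const}
Let $A=\max_{w>0}w^{-1/k}\psi(w)$ and $c_*=\Gamma(1-\frac1k)^k/\Gamma(1-\frac1{k-1})^{k-1}$. Then
\[
(kc_*/A)^k(1-1/k)^{kD}\le\lambda_c\le e^{k-1-D}.
\]
The ratio of the two bounds tends to $1$ as $D\to\infty$. For $D=2$ they give $0.43<t_2<0.56$.
\end{proposition}

\section{Conditional Entropy}

We now show that $\beta(\lambda)$ is the entropy per patch that remains once $Y$ is known. The first three subsections carry out the three steps listed in the Introduction, and the fourth combines them.

\subsection{Entropy and Risk}

Let $\ell(m,q)=m\log(m/q)-m+q$ be the Poisson loss. The \emph{risk} of a nonnegative real estimator $q(Y)$ is $K^{-1}\sum_b\E\ell(\Pi_b,q_b)$. Let $\cR$ be the minimal risk. Part (a) below is analogous to the identities for the Poisson channel in~\cite{atar}.

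\begin{proposition}\label{prop:risk}
There is a constant $C$, depending only on $D$, with the following properties. Put $\varphi(\varepsilon)=C\sqrt\varepsilon+\varepsilon\log(1+\lambda)$. On either kind of array, for large $L$ and locally uniformly in $t$:
\begin{enumerate}
\item[(a)] $\tau\frac{d}{d\tau}H(\Pi\mid Y)=K\cR$.
\item[(b)] For $0<\varepsilon\le2$ there is an explicit estimator $q^\varepsilon(Y)$ such that
\[
H(Z\mid Y)\le\sum_b\E\Bigl[Z_b\log_+\frac{\Pi_b}{q_b^\varepsilon}+q_b^\varepsilon\Bigr]\le\varphi(\varepsilon)K
\]
for all integer random variables $0\le Z_b\le\Pi_b$ with $\E\sum_bZ_b\le\varepsilon K$.
\item[(c)] $\cR\le\err+\varphi(\err)$. Rounding an estimator of risk $r\le1$ gives error at most $C\sqrt r$. The function $t\mapsto t\cdot\err(t)$ is nondecreasing.
\item[(d)] For $\mathrm{SPP}(X,\tau)$, $\ \log\lambda+D+1-k-o(1)\le H(\Pi\mid Y)/K\le\cR+2$.
\end{enumerate}
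\end{proposition}

\subsection{The Tree of Candidates}

Give the lattice point $z$ the \emph{position} $x=(z_1+\dots+z_D)/L$. We describe a random tree in which nodes and boxes alternate. Each node has a position $x$, a sign $\sigma$ and a hidden state. It is \emph{open} if its own patch is one of its children, and \emph{closed} if its own patch is its parent.
\begin{enumerate}
\item Every node has a Poisson process of \emph{false} child boxes. Their side-lengths $l\in(0,\infty)^D$ have intensity $\lambda\,dl$.
\item An open node also has one \emph{true} child box, with independent $\mathrm{Exp}(1)$ side-lengths.
\item In each child box, the node has a type $v$ chosen uniformly subject to $\sigma(v)=\sigma$. The box has a further node for each $v'\ne v$, with sign $\sigma(v')$ and position $x+(v'-v)\cdot l$. These nodes are closed if the box is true and open if it is false.
\end{enumerate}

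\begin{proposition}\label{prop:tree}
Fix $R$ and a depth $r$. Add to the stationary process a patch with independent geometric sides of mean $L$ and a corner of uniform type at $z$. Starting from $z$, explore to depth $r$ the candidates with all sides at most $RL$. The explored structure, with lengths divided by $L$ and with the patches marked as true, converges in law to the tree above with an open root, restricted to depth $r$ and sides at most $R$.
\end{proposition}

The difficulty is that many patches have corners on each lattice line, and these could create dependencies. Two strict convexity inequalities show that every partial coincidence of coordinates is negligible at the scale~\eqref{eq:scale}.

\subsection{The Decoding Wave}

Write $S\preceq S'$ if $\E f(S)\le\E f(S')$ for all continuous, nondecreasing, concave $f\ge0$. The least and greatest elements of $\cP$ are the constants $0$ and $1$. For a variable $U\ge0$ put
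\[
\Phi_U(a)=\E\bigl[U(1-e^{-a/U})\bigr],
\]
where $U=0$ contributes zero. Let $\sC(U)$ be the infinitely divisible law with Laplace transform $e^{-\Phi_U}$. Its mean is $P(U>0)$, so it belongs to $\cP$.

A \emph{profile} is a measurable family $P=(P_x^\sigma)$ in $\cP$, indexed by $x\in\mathbb R$ and $\sigma=\pm$. Pairs in $\cP^2$ are regarded as constant profiles. Draw $(v,l)$ as for a true box at a node $(x,\sigma)$, and set
\begin{equation}\label{eq:T}
U_x^\sigma=\lambda e^{|l|}\prod_{v'\ne v}S_{v'},\qquad (TP)_x^\sigma=\sC(U_x^\sigma),
\end{equation}
where the $S_{v'}\sim P^{\sigma(v')}_{x+(v'-v)\cdot l}$ are conditionally independent. As shown in the Appendix, $T$ preserves $\preceq$ and describes how likelihood ratios propagate up the tree.

Let $S^{(0)}$ equal $1$ for $x\ge0$ and $0$ for $x<0$. Let $S^{(r+1)}$ equal $TS^{(r)}$ for $x\ge0$ and $0$ for $x<0$. This corresponds to an observer who knows all states in the half-space $x<0$. These profiles decrease in $r$ and increase in $x$ and $\lambda$. Hence
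\[
\bS_\lambda=\lim_{x\to\infty}\lim_{r\to\infty}S_x^{(r)}
\]
exists, increases in $\lambda$, and satisfies $T\bS_\lambda=\bS_\lambda$. With $V$ formed from $\bS_\lambda$, define the nondecreasing functions
\[
g(\lambda)=\E\log(1+V),\qquad \xi(\lambda)=\E\chi(V).
\]

\begin{proposition}\label{prop:alg}
For all $t,M,\varepsilon>0$, the hemmed array of width $M$ admits an estimator of risk at most $g(\lambda)+\varepsilon+o(1)$ that is computable in expected time $O(L^{2D})$.
\end{proposition}

\begin{proposition}\label{prop:wave}
For every $\lambda>0$,
\begin{gather}
\beta(\lambda)=B_\lambda(\bS_\lambda)=\int_0^\lambda\xi(s)\frac{ds}s=g(\lambda)-(k-1)\xi(\lambda),\label{eq:wave}\\
\beta(\lambda)\le\log\lambda+D+1-k+e^{k-1}/\lambda.\label{eq:large}
\end{gather}
Moreover, there is $\xi_*>0$ such that $\xi(\lambda)\ge\xi_*$ for all $\lambda>\lambda_c$.
\end{proposition}

The diagonal direction in the definition of $x$ matters for the proof. It gives the corners of a box distinct positions, which makes the messages continuous in $x$. Along a coordinate axis, half of the corners would share one position.

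\subsection{Entropy of the Patches}

\begin{theorem}\label{thm:entropy}
For $\mathrm{SPP}(X,\tau)$ and every $t>0$, we have $H(\Pi\mid Y)/K\to\beta(\lambda)$.
\end{theorem}

\begin{proof}
Write $K=tK_1$, $f(t)=H(\Pi\mid Y)/K_1$ and $F(t)=t\beta(\lambda(t))$. Proposition~\ref{prop:risk}(a) and Eq.~\eqref{eq:wave} give
\begin{equation}\label{eq:der}
f'(t)=\cR(t),\qquad F(t_2)-F(t_1)=\int_{t_1}^{t_2}g(\lambda(t))\,dt.
\end{equation}

Pack $\{2,\dots,N\}^D$ with a grid of disjoint cubic cells of side $\lfloor ML\rfloor+1$. Let $Z$ record the patches whose corners do not all lie in one cell. Their expected number is at most $C'K/M$ for large $L$, where $C'$ depends only on $D$. Put $f_M(t)=H(\Pi\mid Y,Z)/K_1$. For large $M$, Proposition~\ref{prop:risk}(b) gives
\begin{equation}\label{eq:cut}
0\le f(t)-f_M(t)=H(Z\mid Y)/K_1\le t\,\varphi(C'/M).
\end{equation}
Given $Z$, the cells are independent hemmed arrays, and $Y$ reveals exactly their coverage arrays. Therefore $f_M'=(1+o(1))\cR_M$, where $\cR_M$ is the minimal risk for width $M$.

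By Proposition~\ref{prop:risk}(c), $\cR_M$ is bounded locally uniformly in $t$. By Proposition~\ref{prop:alg}, $\limsup\cR_M\le g$. Apply Fatou's lemma and then let $M\to\infty$ in~\eqref{eq:cut}. For $0<t_1<t_2$ this yields
\[
\limsup_{L\to\infty}\,[f(t_2)-f(t_1)]\le F(t_2)-F(t_1).
\]

We use this inequality from both ends. Taking $Z=\Pi$ in Proposition~\ref{prop:risk}(b) gives $f(t_1)\le t_1\varphi(2)$. Letting $t_1\to0$ shows that $\limsup f(t)\le F(t)$. On the other hand, Proposition~\ref{prop:risk}(d) and Eq.~\eqref{eq:large} give
\[
\liminf f(t)\ge F(t)+\liminf f(t_2)-F(t_2)\ge F(t)-t_2e^{k-1}/\lambda(t_2)
\]
for $t_2>t$. The last term vanishes as $t_2\to\infty$, because $k>2$.
\end{proof}

\section{Application to Patch Recovery}

\subsection{The Sharp Threshold}

\begin{theorem}\label{thm:threshold}
Consider $\mathrm{SPP}(X,\tau)$ with $\tau=tL^{D-D/(2^D-1)}$.
\begin{enumerate}
\item[(a)] If $t<t_D$, then $\err\to0$.
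\item[(b)] If $t>t_D$, then $\liminf\err\ge c_D$, where $c_D>0$ depends only on $D$. Moreover, $\liminf_{L\to\infty}\err$ tends to $1$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Eq.~\eqref{eq:wave} shows that $\beta$ is continuous, so $F(t_D)=0$. By Theorem~\ref{thm:entropy} and Eq.~\eqref{eq:der}, $\int_t^{t_D}\cR\to0$. Hence $\cR(s_L)\to0$ for some $s_L\in[t,t_D]$. Proposition~\ref{prop:risk}(c) gives $t\,\err(t)\le s_L\err(s_L)\to0$.

(b) First let $t_D<t\le2t_D$. The average of $\cR$ over $[t_D,t]$ converges to the average of $g$, which is at least $(k-1)\xi_*$. For $s$ in this interval, Proposition~\ref{prop:risk}(c) gives $\err(s)\le2\err(t)$, and hence $\cR(s)\le C'\sqrt{\err(t)}$ with $C'$ depending only on $D$. This bounds $\liminf\err(t)$ from below, uniformly on $(t_D,2t_D]$.

Parts (c) and (d) of the same proposition give $\log\lambda\le C''+\err\cdot\log(1+\lambda)$, where $C''$ depends only on $D$. The empty estimator has error $1+o(1)$, so the limit as $t\to\infty$ follows. The remaining bounded range of $t$ is covered by the monotonicity of $t\cdot\err(t)$.
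\end{proof}

\subsection{Efficient Recovery on a Hemmed Array}

\begin{theorem}\label{thm:hem}
If $t<t_D$, then for all $M,\varepsilon>0$ an algorithm with expected running time $O(L^{2D})$ has error at most $\varepsilon+o(1)$ on the hemmed array of width $M$. If $t>t_D$ and $M$ is large enough, then $\liminf\err>0$ on that array.
\end{theorem}

\begin{proof}
For $\lambda<\lambda_c$, Eq.~\eqref{eq:wave} and the monotonicity of $\xi$ give $\xi(\lambda)=g(\lambda)=0$. So it suffices to round the estimator of Proposition~\ref{prop:alg}. For $t>t_D$, Theorem~\ref{thm:entropy} and Eq.~\eqref{eq:cut} give
\[
\liminf\int_{t_D}^t\cR_M\ge F(t)-t\varphi(C'/M),
\]
which is positive for large $M$. Proposition~\ref{prop:risk}(c) turns this into a lower bound on the error, as above.
\end{proof}

\subsection{Recovering Every Patch}

The mistakes allowed in Theorem~\ref{thm:hem} cannot be removed altogether. Exact recovery fails at a lower power of $L$ (see the Appendix for the proof).

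\begin{theorem}\label{thm:exact}
Consider a hemmed array of fixed width, and put $u=\tau/L^{D-1}$. Output every box for which $\partial Y$ is nonzero with the correct sign at more than three quarters of the corners. If $u\to0$, this output equals $\Pi$ with probability $1-O(u^2)$. If $u\to\infty$, every estimator equals $\Pi$ with probability tending to $0$.
\end{theorem}

\section{Conclusion}

The patches of SPP remain identifiable under a number of layers that grows polynomially with their size. In the plane, all patches of a hemmed array can be recovered when there are $o(L)$ layers, and almost all of them up to $t_2L^{4/3}$ layers. These results concern exact counts with the rows and columns in their true order. They do not cover the Bernoulli observations of the relational model in~\cite{spp}. We also leave open whether $t_D$ can be reached in polynomial time without a hem.

\section*{Appendix: Shared Corners}

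Fix a box $c$. The corners that another box shares with $c$ form a product set. If there are any, they are the $2^i$ corners of an $i$-dimensional face of $c$. By~\eqref{eq:mu}, the boxes that share exactly a given $i$-face have total intensity at most
\begin{equation}\label{eq:face}
k\rho L^{-i}.
\end{equation}
Strict convexity gives $(2^i-1)/i<(k-1)/D$ for $0<i<D$. Under~\eqref{eq:scale}, the bound~\eqref{eq:face} is therefore $o(\rho^{2^i})$ for these $i$. It is $O(\rho^k)$ for $i=D$.

Multiplying over the members of a family gives the following \emph{cover estimate}. Fix $m\ge1$ corners of $c$, and consider the minimal families of patches that have a corner at each of them. If $m=k$, exclude the family $\{c\}$. The expected number of such families is at most $(k\rho)^m(1+o(1))$. Those in which some patch shares more than one corner with $c$ contribute $o(\rho^m)$.

\section*{Properties of the Recursion}

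Put $\langle f,h\rangle=\int_0^\infty f(a)h(a)a^{-2}da$. We have
\[
\int_0^\infty(1-e^{-as})(1-e^{-aw})\frac{da}{a^2}=(s+w)\log(s+w)-s\log s-w\log w
\]
and $J'(y)=-\log(1-y)$. For independent $S$ and $U$ these give
\begin{equation}\label{eq:pair}
\langle y_S,\Phi_U\rangle=\E\psi(SU),\qquad J'(y_{\sC(U)})=\Phi_U.
\end{equation}

\paragraph{Monotonicity.} If $f$ is nondecreasing and concave, so is $u\mapsto u(f(z+1/u)-f(z))$. It follows that $y_S$, $\Phi_U$ and the expectations of $\chi$ and $\psi$ respect $\preceq$. Mixtures and independent products also respect it. To treat $\sC$, let $U\preceq U'$ and let $Z_s$ have Laplace exponent $(1-s)\Phi_U+s\Phi_{U'}$. For a smooth bounded nondecreasing concave $f$ with bounded derivatives, the generator formula gives
\[
\frac d{ds}\E f(Z_s)=\E\bigl[U'(f(Z_s+1/U')-f(Z_s))\bigr]-\E\bigl[U(f(Z_s+1/U)-f(Z_s))\bigr]\ge0,
\]
where $U,U'$ are independent of $Z_s$. Approximation yields $\sC(U)\preceq\sC(U')$. Hence $T$ is monotone in the profile and in $\lambda$. It also commutes with translations.

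\paragraph{Continuity.} The set $\cP$ is weakly compact. Since $0\le y_S(a)\le1-e^{-a}$, the norm of $y_S-y_{S'}$ for $\langle\cdot,\cdot\rangle$ metrizes its topology. The same bound shows that $\cJ$ is continuous and that $\cJ\le\cJ(1)=1$. The map $\sC$ is weakly continuous. So are the expectations of $\psi(V)$, $\chi(V)$ and $\log(1+V)$, because these functions grow at most logarithmically and $\E[V\mid G]\le\lambda e^G$.

The order $\preceq$ is generated by the functions $\min(\cdot,s)$, whose expectations determine a law. It is therefore closed under weak limits, monotone sequences in $\cP$ converge, and a monotone profile has at most countably many discontinuities. These facts justify the definition of $\bS_\lambda$ and the equation $T\bS_\lambda=\bS_\lambda$.

\section*{Proof for Proposition~\ref{prop:const}}

\begin{proof}
We have $\psi(w)=\int_w^{w+1}(1+\log s)\,ds>1+\log w$. Taking $S^\pm=1$ gives $\beta(\lambda)>\log\lambda+D+1-k$, which proves the upper bound.

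For the lower bound, use $J(y)\ge y\Phi-(\Phi-1+e^{-\Phi})$, which holds for all $\Phi\ge0$. Fix $0<\alpha<1/2$ and put $\kappa=\alpha/(1-\alpha)$. Substituting $\Phi=(sa)^{1-\alpha}$ and integrating gives
\[
\cJ(S)\ge s^{1-\alpha}\frac{\Gamma(1-\alpha)}\alpha\,\E S^\alpha-s\,\frac{\Gamma(1-\kappa)}\kappa.
\]
Maximizing over $s>0$, we obtain
\begin{equation}\label{eq:power}
\cJ(S)\ge\frac{\Gamma(1-\alpha)^{1/\alpha}}{\Gamma(1-\kappa)^{1/\alpha-1}}\,(\E S^\alpha)^{1/\alpha}.
\end{equation}
Take $\alpha=1/k$ and $m_\pm=\E(S^\pm)^{1/k}$. Since $\E e^{G/k}=(1-1/k)^{-D}$,
\[
B_\lambda(\bS)\le A\lambda^{1/k}(1-1/k)^{-D}(m_+m_-)^{k/2}-\tfrac k2c_*(m_+^k+m_-^k).
\]
By the arithmetic--geometric mean inequality, this is nonpositive whenever $\lambda$ is at most the claimed lower bound.

A maximizer $w_0$ in the definition of $A$ satisfies $\psi(w_0)=k\chi(w_0)\le k$. Hence $(k/A)^k\ge w_0$, and
\[
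\log(1+w_0)=(k-1)\chi(w_0)\ge(k-1)w_0/(1+w_0).
\]
Since $\log(1+w_0)\le w_0$, this gives $1+w_0\ge k-1$. Substituting back twice gives $\log(1+w_0)\ge k-2$ and then $\log(1+w_0)\ge(k-1)(1-e^{2-k})$. Taylor expansion gives $\log c_*=O(k^{-2})$. The lower bound is therefore $e^{k-1-D}(1-o(1))$ as $D\to\infty$.

For $k=4$ we have $c_*>0.908$ and $A<1.91$, the maximum being near $w_0=17.5$. Thus $1.3<\lambda_c\le e$, and $t_2=(\lambda_c/16)^{1/3}$ lies in $(0.43,0.56)$.
\end{proof}

\section*{Proof for Proposition~\ref{prop:risk}}

\begin{proof}
(a) Let $p_b(Y)=\E[\Pi_b\mid Y]$. By the Mecke formula, $p_b(y)=\mu_bP(Y=y-\mathbf 1_b)/P(Y=y)$. Let $h(\pi)$ be minus the logarithm of the posterior probability of the configuration $\pi$, given its coverage array $y$. Then
\[
h(\pi+\delta_b)-h(\pi)=\log\frac{\pi_b+1}{p_b(y+\mathbf 1_b)}.
\]
Differentiate $H(\Pi\mid Y)=\E h(\Pi)$ termwise. This is allowed because there are finitely many boxes and the counts have Poisson tails. The dependence of $h$ on $\tau$ contributes zero, since posterior probabilities sum to one. Therefore
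\[
\tau\frac d{d\tau}H(\Pi\mid Y)=\sum_b\mu_b\E[h(\Pi+\delta_b)-h(\Pi)]=\sum_b\E\,\Pi_b\log\frac{\Pi_b}{p_b(Y)}.
\]
The last sum is $K\cR$, because the conditional mean minimizes the Poisson loss.

(b) Put
\[
q_b^*=\mu_b+\theta^{|l|-D}\mathbf 1\{b\text{ is an interior candidate}\},\qquad q^\varepsilon=\frac{\varepsilon q^*}{1+\lambda}.
\]
By the cover estimate, an interior box is a candidate with probability at most $\mu_b+2(k\rho)^k=O((1+\lambda)\rho L^{-D})$. Hence $\sum_b\E q_b^\varepsilon=O(\varepsilon K)$. The implicit constants in this part depend only on $D$. We claim that
\begin{equation}\label{eq:second}
\sum_b\E\,\Pi_b\log_+^2(\Pi_b/q_b^*)=O(K).
\end{equation}
Use the Mecke formula to add a patch $b$. If $b$ is interior, then with probability $1-O(\rho)$ no other patch shares a corner with it. In that case $b$ is a candidate of multiplicity one, and the logarithm is at most $2|l|/L$. In all cases the logarithm is at most $\Pi_b+\log(L^D/\rho)+2|l|/L$. Now $\sum_b\mu_b(1+|l|/L)^2=O(K)$ and $(\rho+L/N)\log^2L\to0$, where the term $L/N$ is absent for hemmed arrays. This proves~\eqref{eq:second}.

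The second inequality in (b) follows from~\eqref{eq:second} by Cauchy--Schwarz, using $\varepsilon\log_+(1/\varepsilon)=O(\sqrt\varepsilon)$. For the first, bound $H(Z\mid Y)$ by the cross-entropy against independent Poisson variables with means $q_b^\varepsilon$, and use $\log m!\le m\log m$.

(c) Let $\widehat\Pi$ have error $\varepsilon\le2$, and put $Z=(\Pi-\widehat\Pi)_+$. The loss is jointly convex and homogeneous, hence subadditive. So
\[
\ell(\Pi_b,\widehat\Pi_b+q_b^\varepsilon)\le(\widehat\Pi_b-\Pi_b)_++\ell(Z_b,q_b^\varepsilon),
\]
and (b) gives the first claim. For the second, use $\ell(m,q)\ge(\sqrt m-\sqrt q)^2$ to get $|m-q|\le\ell(m,q)+2\sqrt{m\ell(m,q)}$. Sum and apply Cauchy--Schwarz. Rounding at most doubles the error. For the third, an observer can raise the budget by adding independent known patches, estimate the total, and subtract the added patches. Randomization does not improve the Bayes error.

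(d) The upper bound is the Poisson cross-entropy bound with means $p_b$. For the lower bound, use $H(\Pi\mid Y)=H(\Pi)-H(\partial Y)$. A Poisson variable of small mean $m$ has entropy between $m\log(e/m)$ and $m\log(e/m)+O(m^2)$. Summing over interior boxes gives
\[
H(\Pi)\ge K\bigl(1+\log(L^D/\rho)+D-o(1)\bigr).
\]
At each point of $\{2,\dots,N\}^D$, $\partial Y$ is the difference of two Poisson variables of mean $k\rho/2$. The other $O(N^{D-1})$ points have $\E|\partial Y|\le k\tau$, so each has entropy $O(\log L)$. Their total is $o(K)$, because $\rho\ge tL^{-2/3}$ and $N\ge L$. Thus
\[
H(\partial Y)\le K\bigl(k\log(2e/(k\rho))+o(1)\bigr).
\]
Subtracting proves the claim.
\end{proof}

\section*{Proof for Proposition~\ref{prop:tree}}

\begin{proof}
Call a box \emph{supported} if each of its corners is a corner, of the same sign, of some patch. Every candidate is supported. A supported box is a candidate if none of its corners belongs to two patches. We explore supported boxes, keeping patches of all sizes and discarding the long ones at the end.

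Grow a finite family $\mathcal F$ of patches, starting from the added patch. There are two kinds of step.
\begin{itemize}
\item A \emph{collision} adds a patch that shares a corner with a member of $\mathcal F$.
\item An \emph{extension} picks a corner $z'$ of a patch in $\mathcal F$, and a supported box $c$ with sides at most $RL$ and a corner of the same sign at $z'$. The box must differ from that patch and from the boxes picked earlier. The step adds a minimal family of patches needed to support $c$.
\end{itemize}
An extension is \emph{clean} if it adds one patch at each of the other $k-1$ corners of $c$, and all free coordinates are new. The latter means that when $c$, and then each added patch, is attached at its corner, its $D$ opposite coordinates differ from all earlier coordinates in the respective dimensions.

\emph{One step.} Fix $\mathcal F$ of bounded size, and sum the intensities of the patches that a step would add. Collisions contribute $O(\rho)$. For extensions, let $j$ be the number of coordinates of $c$ opposite to $z'$ that are new. There are $O(L^j)$ such boxes, and at least $k-2^{D-j}$ of their corners are not corners of $\mathcal F$.

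[Case $0<j<D$] By the cover estimate, the contribution is $O(L^j\rho^{k-2^{D-j}})$. This is $o(1)$, since strict concavity gives $k-2^{D-j}>(k-1)j/D$.

[Case $j=D$] The contribution is $O(L^D\rho^{k-1})=O(1)$. Unclean extensions contribute $o(1)$, by the cover estimate and because prescribing another coordinate costs a factor $O(1/L)$. For each of the $k/2$ admissible types at $z'$, clean extensions with rescaled sides in $dl$ have intensity
\[
(1+o(1))(k\rho/2)^{k-1}L^D\,dl=(1+o(1))(2\lambda/k)\,dl.
\]
In the limit, the added patches have independent uniform admissible types and independent exponential sides.

[Case $j=0$] There are $O(1)$ boxes. Steps that add a patch contribute $O(\rho)$. Steps that add none contribute $O(1)$, and we claim that they cannot occur if all earlier steps were clean. Suppose that all corners of $c$ are already present. Order the earlier patches and picked boxes by their time of attachment, and let $c'$ be the last one to introduce a corner of $c$. If $c'$ is the initial patch, then $c=c'$. Otherwise this corner lies in a coordinate hyperplane introduced by $c'$. The facet of $c$ in that hyperplane must then be a facet of $c'$. Since $D\ge2$, this facet also meets a hyperplane introduced by $c'$ in another dimension. So the two boxes share a second facet, and $c=c'$. This is excluded by the definition of an extension.

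\emph{Several steps.} Iterate these estimates using the Mecke formula. For any fixed number of steps, the expected number of sequences containing a collision or an unclean extension is $o(1)$. Indeed, the first such step costs $o(1)$ and every other step costs $O(1)$. The expected number of clean sequences with a prescribed shape, and with rescaled lengths in prescribed intervals, converges to the corresponding factorial moment of the tree.

Now fix a finite shape and such intervals, and let $m$ be the number of its nodes at depth less than $r$. Apply the Bonferroni inequalities to the number of further supported boxes at these nodes. Relative to the zeroth term, the term of order $i$ converges to $(m\lambda R^D)^i/i!$. The absence of further boxes therefore contributes the factor $e^{-m\lambda R^D}$, exactly as in the tree. Thus the probability of each shape, with lengths in the given intervals, converges to its probability in the tree. The truncated tree is almost surely finite, which gives convergence in law. Finally, collisions have probability $o(1)$, so the explored supported boxes are the candidates.
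\end{proof}

\section*{Proof for Proposition~\ref{prop:alg}}

\begin{proof}
\emph{Inference on the tree.} Suppose that all types and lengths are observed to depth $r$. At nodes with $x<0$, the state is observed and the exploration stops. Consider the likelihood ratio of the open state against the closed state at a node, meaning the density of the absolutely continuous part. We claim that under the closed state its law is given by $S^{(r)}$. This is clear for $r=0$ and for $x<0$.

For the induction, regard a child box and its observed subtrees as one point. Let $\nu$ be the intensity of the false points and $\pi$ the law of the true point. Under $\pi$, the density $d\nu/d\pi$ is the variable $U$ in~\eqref{eq:T}. A closed node shows a Poisson process of intensity $\nu$, and an open node shows one additional point of law $\pi$. By the Mecke formula, the likelihood ratio is the sum $S$ of $d\pi/d\nu$ over the observed points. Under the closed state,
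\[
-\log\E e^{-aS}=\int(1-e^{-a\,d\pi/d\nu})\,d\nu=\Phi_U(a).
\]
This proves the claim.

At an open node, the posterior probability that a given point is the true one is proportional to $d\pi/d\nu$. A point from the singular part of $\pi$, where $U=0$, is recognized with certainty. So the true box receives posterior probability $1/(1+US)$, where $S\sim\sC(U)$ is independent of $U$.

Order the children of every node by $|l|$, and let $I$ be the index of the true child of the root. Its conditional entropy is $\E\log(1+US)$. As $r\to\infty$ this decreases to a value at most $g(\lambda)$, since $\lim_rS^{(r)}\preceq\bS_\lambda$. Give the root a uniform sign and the position $\sum_dx_d$ of a uniform point of $[0,M]^D$. For small $\eta>0$, fix $r$ so that the averaged conditional entropy is at most $g+\eta$.

\emph{A finite rule.} The index $I$ has finite mean, hence finite entropy. Keep only the first $m$ children of each node. Cap their lengths at $m$, and round these lengths and the position of the root to the grid $2^{-m}\mathbb Z$ from below. These finite observations increase to the full one. By martingale convergence of conditional entropies, we can fix $m$ so that they leave entropy at most $g+2\eta$, and $P(I>m)\le\eta$. For $i\le m$, let $\omega(i)$ be the resulting conditional probability of $I=i$. Choose $R$ so that all retained boxes have $|l|<R$ with probability at least $1-\eta$, and put $\omega=0$ when this fails. Then $\omega$ takes finitely many values, depends only on the truncated tree, and is almost surely continuous in the lengths and the position.

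\emph{The estimator.} Simulate the stationary patches that are not contained in the hemmed array. Only those with a corner within distance $O(L)$ of it are needed. Together with $Y$, they give the mixed difference of a stationary sample in this region. Every patch with a corner at $x<0$ is simulated, so the states of such nodes are known.

At each point $z$ where the original array has $\partial Y(z)\ne0$, explore the candidates and apply the rule. This gives weights $\omega_z(b)$ with $\sum_b\omega_z(b)\le1$. Put $\omega_z=0$ at all other points. For boxes in the array, set
\[
q_b=\frac1k\sum_{z\text{ corner of }b}\omega_z(b)+q_b^{3k\eta}.
\]
There are $O(L^{2D})$ boxes to inspect, which gives the running time.

The first terms of the $q_b$ sum to at most $\sum_b\Pi_b$. Hence the risk is at most
\[
K^{-1}\sum_b\E\bigl[\Pi_b\log(\Pi_b/q_b)+q_b^{3k\eta}\bigr].
\]
Call $b$ \emph{good} if $\Pi_b=1$ and $\omega_z(b)>0$ at all its corners. For good $b$, convexity bounds $-\log q_b$ by the average of $-\log\omega_z(b)$ over the corners. Apply the Mecke formula, and enlarge the resulting nonnegative sums to all stationary boxes with a corner $z\in\{1,\dots,n+1\}^D$. Proposition~\ref{prop:tree} shows that good boxes contribute at most $g+2\eta+o(1)$. It also shows that the expected number of other patches is at most $(2k\eta+o(1))K$. By Proposition~\ref{prop:risk}(b), the remaining terms contribute at most $\varphi(3k\eta)$. Taking $\eta$ small completes the proof.
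\end{proof}

\section*{Proof for Proposition~\ref{prop:wave}}

\begin{proof}
For a profile $P$, put $V_x(P)=\lambda e^{|l|}\prod_vS_v$. Here $l$ has independent $\mathrm{Exp}(1)$ coordinates, and the $S_v\sim P^{\sigma(v)}_{x+v\cdot l}$ are conditionally independent. Let $Q_x(P)=\E\psi(V_x(P))$, which is multilinear in the $k$ laws. Write $y_x^\sigma$ and $\Phi_x^\sigma$ for the transforms of $P_x^\sigma$ and $U_x^\sigma$. For a second profile $\tilde P$, put
\[
\Delta(\tilde P,P)=\frac k2\sum_\sigma\int\langle\tilde y_x^\sigma-y_x^\sigma,\Phi_x^\sigma\rangle\,dx.
\]
By~\eqref{eq:pair} and a translation of $x$ in each factor, this is the first variation of $\int Q_x\,dx$ along the mixture from $P$ to $\tilde P$. If $P\preceq\tilde P$, replace the factors one at a time. Each replacement can only increase the function $\Phi$ in the later ones, so
\begin{equation}\label{eq:super}
\int\bigl(Q_x(\tilde P)-Q_x(P)\bigr)dx\ge\Delta(\tilde P,P).
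\end{equation}
Also, $s\mapsto\psi(e^sw)$ is convex with derivative $\chi(e^sw)$. Hence
\begin{equation}\label{eq:tangent}
\psi(cw)\ge\psi(w)+\chi(w)\log c\qquad(c>0).
\end{equation}

\emph{Step 1: shifting a front.} We show that
\begin{equation}\label{eq:front}
\bS'\preceq\bS_\lambda\ \text{ and }\ \bS'\preceq T\bS'\quad\Longrightarrow\quad B_\lambda(\bS')\le B_\lambda(\bS_\lambda).
\end{equation}
Start from the profile equal to $\bS'$ for $x<0$ and $\bS_\lambda$ for $x\ge0$. Iterate $T$ on $x\ge0$ only. The iterates decrease, remain nondecreasing in $x$, and dominate both $\bS'$ and $\lim_rS^{(r)}$. Their limit $P$ therefore runs from $\bS'$ at $-\infty$ to $\bS_\lambda$ at $+\infty$. It satisfies $P\preceq TP$ everywhere, so $\Phi_x^\sigma\ge J'(y_x^\sigma)$.

Each displacement $(v'-v)\cdot l$ in~\eqref{eq:T} has a density, and $P$ has at most countably many discontinuities. Thus $\Phi_x^\sigma(a)$ is continuous in $x$. For fixed $a$ and $\sigma$, which we omit from the notation,
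\[
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int(y_{x+\varepsilon}-y_x)\Phi_x\,dx
=\int\Phi_x\,dy_x\ge\int J'(y_{x+})\,dy_x\ge J(y_{+\infty})-J(y_{-\infty}).
\]
The last inequality uses the convexity of $J$. Apply~\eqref{eq:super} to $\tilde P_x=P_{x+\varepsilon}$. Its left side is $\varepsilon(Q(\bS_\lambda)-Q(\bS'))$. Dividing by $\varepsilon$ and using Fatou's lemma in $a$ proves~\eqref{eq:front}.

The choice $\bS'=0$ gives $B_\lambda(\bS_\lambda)\ge0$. The choice $\bS'=\bS_{\lambda'}$ with $\lambda'<\lambda$, together with~\eqref{eq:tangent}, gives
\[
B_\lambda(\bS_\lambda)\ge B_{\lambda'}(\bS_{\lambda'})+\xi(\lambda')\log(\lambda/\lambda').
\]
Since $\xi$ is monotone, summing over fine partitions yields
\begin{equation}\label{eq:lower}
\beta(\lambda)\ge B_\lambda(\bS_\lambda)\ge\int_0^\lambda\xi(s)\frac{ds}s.
\end{equation}

\emph{Step 2: the reverse inequality.} Consider profiles that equal $0$ outside $[0,M]$, and define
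\begin{gather*}
W_\lambda(P)=\int_0^M\Bigl(Q_x(P)-\frac k2\sum_\sigma\cJ(P_x^\sigma)\Bigr)dx,\\
d(P,\tilde P)^2=\sum_\sigma\int_0^M\langle\tilde y_x^\sigma-y_x^\sigma,\tilde y_x^\sigma-y_x^\sigma\rangle\,dx.
\end{gather*}
Let $T_M$ apply $T$ on $[0,M]$ and leave the value $0$ elsewhere. Put $\tilde P=T_MP$. Along the mixture $(1-s)P+s\tilde P$, the integral of $Q_x$ is a polynomial in $s$. Its coefficients are bounded uniformly in $P$, and its linear coefficient is $\Delta(\tilde P,P)$. Using $\Phi=J'(\tilde y)$, the convexity of $J$ and $J''\ge1$, we get
\[
W_\lambda\bigl((1-s)P+s\tilde P\bigr)-W_\lambda(P)\ge\frac k4\,s\,d(P,\tilde P)^2-O(s^2).
\]
Consequently, every maximizing sequence $P_j$ for $W_\lambda$ satisfies $d(P_j,T_MP_j)\to0$.

The map $T_M$ and the functional $\int_0^M\E\chi(V_x(P))\,dx$ are uniformly continuous for $d$. Indeed, if two sequences of profiles approach each other, then for each fixed $l$ their translated factors do so in measure in $x$. Compactness of $\cP$ and bounded convergence then apply. It follows that $d(P_j,T_M^rP_j)\to0$ for every $r$. Since $T_M^rP_j\preceq S^{(r)}$, letting $j\to\infty$ and then $r\to\infty$ gives
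\[
\limsup_j\int_0^M\E\chi(V_x(P_j))\,dx\le M\xi(\lambda).
\]
By~\eqref{eq:tangent}, we obtain $\sup W_\lambda\le\sup W_{\lambda'}+M\xi(\lambda)\log(\lambda/\lambda')$ for $\lambda'<\lambda$. Also $\sup W_{\lambda'}\le M\E\psi(\lambda'e^G)\to0$ as $\lambda'\to0$. Therefore $\sup W_\lambda\le M\int_0^\lambda\xi(s)\,ds/s$.

A profile equal to $\bS$ on $[0,M]$ has $W_\lambda=MB_\lambda(\bS)-o(M)$ as $M\to\infty$. Hence $\beta(\lambda)\le\int_0^\lambda\xi(s)\,ds/s$, and equality holds throughout~\eqref{eq:lower}.

\emph{Step 3: the value at the fixed point.} At $\bS_\lambda$ we have $S^\sigma=\sC(U^\sigma)$, and the independent product $S^\sigma U^\sigma$ has the law of $V$. Integration by parts and Frullani's integral give
\[
\cJ(S^\sigma)=\int_0^\infty\Phi_{U^\sigma}(a)\,\E\bigl[S^\sigma e^{-aS^\sigma}\bigr]\frac{da}a=\E\chi(V)=\xi.
\]
So $\beta=(g+\xi)-k\xi$, which completes~\eqref{eq:wave}.

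Next, $\chi(w)\ge w/(1+w)$, and concavity of the logarithm gives
\[
\log\frac{1+e^{1-k}w}{1+w}\ge-(k-1)\frac w{1+w}.
\]
Thus $\beta\le\E\log(1+e^{1-k}V)\le\E\log(1+\lambda e^{G+1-k})$, by Jensen's inequality given $G$. The bound $\log(1+w)\le\log w+1/w$ now gives~\eqref{eq:large}.

Finally, let $\lambda>\lambda_c$, so that $\beta>0$ and $\xi>0$. Use $\psi(w)=O(w^{1/3})$ and~\eqref{eq:power} with $\alpha=1/3$. These give
\[
k\xi\le\E\psi(V)\le C'\lambda^{1/3}\xi^{k/3},
\]
where $C'$ depends only on $D$. Since $k>3$, this bounds $\xi$ away from zero on $(\lambda_c,2\lambda_c]$. Monotonicity extends the bound to all $\lambda>\lambda_c$.
\end{proof}

\section*{Proof for Theorem~\ref{thm:exact}}

\begin{proof}
Here $\rho=u/L$. Say that a patch sharing exactly an $i$-face with a box has \emph{weight} $w=i+1$. It accounts for $2^{w-1}$ corners, and by~\eqref{eq:face} such patches have intensity $O(uL^{-w})$. A family of total weight $W$ accounts for at most $2^{W-1}$ corners. Assume first that $u\le1$.

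If a patch is missed or has multiplicity above one, then at least $k/4$ of its corners are shared with other patches. A minimal family of these has total weight at least $D-1$. The expected number of patches is $O(uL^{D-1})$, so the expected number of such failures is $O(u^2)$.

If a false box is output, then more than $3k/4$ of its corners are accounted for by at least two patches, each of weight at most $D$. We claim that their total weight is at least $2D$. Suppose that it is at most $2D-1$. If one weight equals $D$, the family accounts for at most $2^{D-1}+2^{D-2}=3k/4$ corners. Otherwise, since $2^{w-1}/w$ is nondecreasing on the positive integers, it accounts for at most $(2D-1)2^{D-2}/(D-1)\le3k/4$ corners. Both cases are impossible. There are $O(L^{2D})$ boxes, so the expected number of false outputs is also $O(u^2)$.

For the converse we may assume $u\le L^{D-1}$, since adding known patches shows that the optimal success probability decreases with $\tau$. Group the boxes by their projections onto the first $D-1$ dimensions, and reveal the coverage array of each group separately. This leaves $\Theta(L^{2D-2})$ independent problems about intervals. Each has $\Theta(L^2)$ possible intervals, all with intensity $\Theta(uL^{-D-1})$.

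With probability $\Theta(u^2L^{2-2D})$, a given group consists of exactly two intervals $[a_1,a_3)$ and $[a_2,a_4)$ with $a_1<a_2<a_3<a_4$. The pair $[a_1,a_4)$, $[a_2,a_3)$ has the same coverage and, by~\eqref{eq:mu}, the same probability. So each group has Bayes error probability $\Omega(u^2L^{2-2D})$. By independence, the probability of recovering all groups is at most $e^{-\Omega(u^2)}$.
\end{proof}

\end{document}
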